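# A coupling proof of the mixing time estimate for quantum state discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of [Zhou and Leditzky, 2026]. It determines the sample complexity of discriminating a geometrically uniform pure state ensemble, at any fixed error $\epsilon\in(0,\frac12)$, in terms of the mixing time and the generalized Dobrushin coefficient of a Hadamard channel. We show directly that a $t$-copy measurement with average error $\epsilon$ forces $t$ steps of this channel to contract by the factor $2\sqrt{\epsilon(1-\epsilon)}$, which is sharp. The resulting proof needs no optimality theorem for the pretty good measurement, no averaging over the group, no error amplification and no worst initial state. The same argument recovers the estimates of Zhou and Leditzky for arbitrary mixed state ensembles.

## I. Introduction

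In minimum-error state discrimination, one receives copies of a state drawn from a known list of $n$ states and has to name it. If $p^*_{\rm succ}(k)$ is the best average success probability with $k$ copies, the sample complexity at error $\epsilon$ is

$$k_{\min}(\epsilon):=\min\{k:p^*_{\rm succ}(k)\ge1-\epsilon\}.\tag{1}$$

Pairwise fidelities give $k_{\min}=O(\log n)$ when they stay away from one [1, 7], but this bound need not be tight. Zhou and Leditzky [15, Theorem 3] found the correct order for geometrically uniform (GU) pure state ensembles, which are orbits of a vector under a finite group. They regard each new copy as one step of a quantum channel and compare $k_{\min}$ with a quantum version of Wolfer's generalized Dobrushin coefficient [14].

Their proof, the only one we know of, starts from the optimality of the pretty good measurement (PGM) for GU ensembles [4]. This expresses $p^*_{\rm succ}$ as a fidelity and places $k_{\min}$ between two mixing times with different accuracies. To reconcile the accuracies, they average the measurement over the group and amplify its success probability by taking a median. They then identify the worst initial state of the channel, characterize when it contracts, and apply a quantum form of Wolfer's theorem.

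In this article we go from a measurement to a contraction bound in one step. The bound is below one for every error below $\frac12$, so most of these intermediate results are no longer needed.

## II. Overview of main results

Theorem 1 below is [15, Theorem 3] with explicit constants. Theorem 2 obtains [15, Theorems 1 and 4] by the same method and is not used for Theorem 1. Throughout, $n\ge2$, Hilbert spaces are finite-dimensional, numbers of copies are positive integers, and logarithms are natural.

### A. The tight estimate for GU ensembles

Let $U$ be a unitary representation of a finite group $G$, and let $|\psi\rangle$ be a unit vector with stabilizer $H$. The GU ensemble consists of the $n=|G/H|$ equiprobable states $|\psi_{gH}\rangle:=U_g|\psi\rangle$. Its Gram matrix $X_{xy}:=\langle\psi_x|\psi_y\rangle$ defines the Hadamard channel $\Phi_X(Y):=X\circ Y$, where $\circ$ is the entrywise product. The Hecke algebra

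$$\mathcal A:=\operatorname{End}_G(\mathbb C[G/H])=\{Y:Y_{gx,gy}=Y_{xy}\text{ for all }g,x,y\}$$

contains $X$ and is therefore preserved by $\Phi_X$. Put $T:=\Phi_X|_{\mathcal A}$. The set $\mathcal D(\mathcal A)$ of density matrices in $\mathcal A$ contains the fixed point $\omega:=\mathbb I/n$ and the state $\tau:=\mathbb J/n$, where $\mathbb J$ is the all-one matrix.

As in [15], the mixing time, the Dobrushin coefficient and the generalized Dobrushin coefficient are

$$t_{\min}(\epsilon):=\min\{t:\|T^t(\tau)-\omega\|_1\le\epsilon\},$$

$$\kappa_t:=\sup_{\rho\ne\sigma\in\mathcal D(\mathcal A)}\frac{\|T^t(\rho-\sigma)\|_1}{\|\rho-\sigma\|_1},\qquad \kappa_{\rm gen}:=1-\sup_{s\ge1}\frac{1-\kappa_s}{s}.\tag{2}$$

For $\epsilon\in(0,\frac12)$ we use the positive constants

$$c_\epsilon:=1-2\sqrt{\epsilon(1-\epsilon)},\qquad C_\epsilon:=1+\log(2/\epsilon).$$

**Theorem 1.** *Suppose that $\max_{g\notin H}|\langle\psi|U_g|\psi\rangle|<1$, and let $\epsilon\in(0,\frac12)$. Then $\kappa_{\rm gen}<1$ and*

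$$\frac{c_\epsilon}{1-\kappa_{\rm gen}}\le k_{\min}(\epsilon)\le t_{\min}(\epsilon)\le\frac{C_\epsilon}{1-\kappa_{\rm gen}}.\tag{3}$$

In particular, $k_{\min}=\Theta_\epsilon(t_{\min})=\Theta_\epsilon\big(1/(1-\kappa_{\rm gen})\big)$.

### B. From measurements to contraction

The new step is Lemma 3, which states that

$$p^*_{\rm succ}(t)\ge1-\epsilon\quad\Longrightarrow\quad\kappa_t\le2\sqrt{\epsilon(1-\epsilon)}.\tag{4}$$

Its proof resembles a coupling of two Markov chains. We write two input states as normalized Gram matrices of unit vectors $|r_x\rangle$ and $|r'_x\rangle$. Applying $T^t$ attaches $|\psi_x\rangle^{\otimes t}$ to the vectors with label $x$. We use the attached copies to guess the label coherently, and on the guess $z$ we rotate $|r_z\rangle$ to $|r'_z\rangle$. This preserves the Gram matrix and makes the two families agree whenever the guess is right.

Inequality (4) has several predecessors. For two states it is Englert's duality relation between visibility and which-way information [5]. Coles [2] relates decoherence to the guessing probability of the environment more generally. In the quantum adversary method, Høyer, Lee and Špalek [11, proof of Theorem 2] bound the trace norm of the off-diagonal part of a weighted Gram matrix by $2\sqrt{\epsilon(1-\epsilon)}+2\epsilon$, where the last term is absent for two outcomes.

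The closest argument is that of Lee and Roland. They obtain an overlap of $1-2\epsilon$ by applying a sign controlled on a binary guess [12, Claim 2.6], and they convert overlaps into trace-norm bounds on Gram matrices [12, Claims 3.8 and 3.10]. We replace the sign by a unitary acting on the Gram vectors of the input state.

The two upper bounds in (3) use known arguments, which we give in full. One is the square-root measurement estimate [8], as used in [15, Theorem 1]. The other is Wolfer's iteration over blocks [14], as used in [15, Theorem 2].

### C. Ensembles without symmetry

For arbitrary mixed states, [15] considers the worst-case sample complexity $k_{\rm wc}$, a block version of $t_{\min}$, and a stabilized coefficient $\tilde\kappa_{\rm gen}$. We recall their definitions in Section V.

**Theorem 2.** *For every uniform ensemble of mixed states and every $\epsilon\in(0,\frac12)$, with the value $\infty$ allowed,*

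$$\frac{c_\epsilon}{1-\tilde\kappa_{\rm gen}}\le k_{\rm wc}(\epsilon)\le\frac{C_\epsilon}{1-\tilde\kappa_{\rm gen}},\qquad t_{\min}(4\sqrt\epsilon)\le k_{\min}(\epsilon)\le t_{\min}(\epsilon)\le\frac{C_\epsilon}{1-\tilde\kappa_{\rm gen}}.$$

### D. Comparison of the proofs in a table

| Ingredient in the proof of [15, Theorem 3] | In the proof of Theorem 1 |
|---|---|
| Optimality and closed formula for the PGM | Replaced by the estimate (8) |
| Both Fuchs–van de Graaf inequalities | Replaced by the Cauchy–Schwarz bound (5) |
| Group averaging from average to worst-case error | Not needed |
| Median amplification (Proposition 11) | Not needed |
| Worst initial state (Proposition 16) | Not needed |
| Criterion for $\kappa_{\rm gen}<1$ (Proposition 17) | Not needed |
| Quantum Wolfer theorem, lower bound | Replaced by Lemma 3 |
| Quantum Wolfer theorem, upper bound | Kept and reproved |

*Table I: Ingredients of the two proofs.*

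### E. Organization of this article

Section III records three elementary facts. Section IV proves Theorem 1, and Section V repeats the argument with block matrices to prove Theorem 2.

## III. Preliminaries

### A. Gram matrices

If $A^\dagger A=B^\dagger B$, then $Av\mapsto Bv$ is an isometry from the range of $A$ onto that of $B$. It extends to a unitary when $A$ and $B$ have the same size. In particular, the optimal error for equiprobable pure states depends only on their Gram matrix.

Next, let $A,B$ be matrices of the same size with $\|A\|_2=\|B\|_2=1$. The Hermitian part of $(A+B)^\dagger(A-B)$ is $A^\dagger A-B^\dagger B$. Hence the Cauchy–Schwarz inequality $\|YZ\|_1\le\|Y\|_2\|Z\|_2$ gives

$$\tfrac12\|A^\dagger A-B^\dagger B\|_1\le\tfrac12\|A+B\|_2\|A-B\|_2=\sqrt{1-(\operatorname{Re}\operatorname{tr}B^\dagger A)^2}.\tag{5}$$

This is a form of the upper Fuchs–van de Graaf inequality [6].

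### B. Dobrushin coefficients

A nonzero traceless Hermitian matrix $Y$ equals $\frac12\|Y\|_1(\rho-\sigma)$, where $\rho,\sigma$ are its normalized positive and negative parts. These are polynomials in $Y$, so they lie in $\mathcal A$ if $Y$ does. Since any two states are at distance at most 2, we obtain the standard formula (cf. [10])

$$\kappa_t=\tfrac12\sup_{\rho,\sigma\in\mathcal D(\mathcal A)}\|T^t(\rho)-T^t(\sigma)\|_1.\tag{6}$$

## IV. Sample complexity of geometrically uniform pure state ensembles

The $t$-copy states $|v_x\rangle:=|\psi_x\rangle^{\otimes t}$ have Gram matrix $X^{\circ t}=nT^t(\tau)$. We write

$$e_t:=1-p^*_{\rm succ}(t),\qquad d_t:=\|T^t(\tau)-\omega\|_1=\tfrac1n\|X^{\circ t}-\mathbb I\|_1.$$

### A. The coupling

**Lemma 3.** *If $e_t\le\epsilon\le\frac12$, then $\kappa_t\le2\sqrt{\epsilon(1-\epsilon)}$.*

*Proof.* Let $\{M_z\}$ be a measurement on $t$ copies with average error at most $\epsilon$, and let $\rho,\sigma\in\mathcal D(\mathcal A)$. Since $G$ is transitive on $G/H$, all diagonal entries of $\rho$ and $\sigma$ equal $1/n$. Thus $n\rho$ and $n\sigma$ are Gram matrices of unit vectors $|r_x\rangle$ and $|r'_x\rangle$ in $\mathbb C^n$. Choose unitaries $W_z$ with $W_z|r_z\rangle=|r'_z\rangle$, and set

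$$|a_x\rangle:=\sum_z|z\rangle\otimes\sqrt{M_z}|v_x\rangle\otimes W_z|r_x\rangle,\qquad |b_x\rangle:=\sum_z|z\rangle\otimes\sqrt{M_z}|v_x\rangle\otimes|r'_x\rangle.\tag{7}$$

Let $A$ and $B$ have columns $|a_x\rangle/\sqrt n$ and $|b_x\rangle/\sqrt n$. From $\sum_zM_z=\mathbb I$ we get $\langle a_x|a_y\rangle=\langle v_x|v_y\rangle\langle r_x|r_y\rangle$. So $A^\dagger A=T^t(\rho)$, and likewise $B^\dagger B=T^t(\sigma)$. Moreover,

$$\operatorname{Re}\langle b_x|a_x\rangle=\sum_z\langle v_x|M_z|v_x\rangle\operatorname{Re}\langle r'_x|W_z|r_x\rangle\ge2\langle v_x|M_x|v_x\rangle-1,$$

because the second factor in the sum is $1$ for $z=x$ and at least $-1$ otherwise. Averaging over $x$ gives $\operatorname{Re}\operatorname{tr}B^\dagger A\ge1-2\epsilon\ge0$. By (5) and (6),

$$\kappa_t\le\sqrt{1-(1-2\epsilon)^2}=2\sqrt{\epsilon(1-\epsilon)}.\qquad\square$$

### B. Tight estimate by the Dobrushin coefficient

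**Theorem 1** (restated from Section II). *Suppose that $\max_{g\notin H}|\langle\psi|U_g|\psi\rangle|<1$, and let $\epsilon\in(0,\frac12)$. Then $\kappa_{\rm gen}<1$ and*

$$\frac{c_\epsilon}{1-\kappa_{\rm gen}}\le k_{\min}(\epsilon)\le t_{\min}(\epsilon)\le\frac{C_\epsilon}{1-\kappa_{\rm gen}}.$$

*Proof.* We begin with the middle inequality. The columns of $Q:=\sqrt{X^{\circ t}}$ have the same Gram matrix as the states $|v_x\rangle$. Measuring these columns in the standard basis shows that

$$e_t\le\tfrac1n\sum_{z\ne x}|Q_{zx}|^2\le\tfrac1n\|Q-\mathbb I\|_2^2\le\tfrac1n\|Q^2-\mathbb I\|_1=d_t,\tag{8}$$

where we used $(\lambda-1)^2\le|\lambda^2-1|$ for $\lambda\ge0$. Hence $k_{\min}(\epsilon)\le t_{\min}(\epsilon)$. Both are finite, because the hypothesis gives $X^{\circ t}\to\mathbb I$.

For the left inequality, Lemma 3 at $t=k_{\min}(\epsilon)$ yields

$$1-\kappa_{\rm gen}\ge\frac{1-\kappa_t}{t}\ge\frac{c_\epsilon}{k_{\min}(\epsilon)}>0.\tag{9}$$

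For the right inequality, take any $s$ with $\kappa_s<1$ and put $m:=\lceil\log(2/\epsilon)/(1-\kappa_s)\rceil$. Since $T(\omega)=\omega$, applying (2) $m$ times gives

$$d_{ms}\le2\kappa_s^m\le2\exp(-m(1-\kappa_s))\le\epsilon.\tag{10}$$

Thus $t_{\min}(\epsilon)\le ms\le C_\epsilon\,s/(1-\kappa_s)$. Taking the infimum over $s$ finishes the proof. $\square$

**Example 4.** Let $G=\mathbb Z_2$, and let the two states have overlap $\mu\in(0,1)$. Then $\kappa_t=\mu^t$ and $\kappa_{\rm gen}=\mu$. Helstrom's formula [9] gives $e_t=\frac12(1-\sqrt{1-\mu^{2t}})$, so Lemma 3 is an equality at $\epsilon=e_t$. As $\mu\to1$,

$$(1-\kappa_{\rm gen})\,k_{\min}(\epsilon)\longrightarrow-\log(1-c_\epsilon).$$

Therefore $c_\epsilon$ is asymptotically optimal as $\epsilon\to\frac12$, and $C_\epsilon$ has the optimal order as $\epsilon\to0$.

**Remark 5.** The classical reduction of [15, Theorem 5] combines with Theorem 1 as before. We recall its derivation from [15]. Suppose $\mathcal A$ is commutative, with minimal projections $E_j$ of rank $m_j$. Then $\Xi(q):=\sum_jq_jE_j/m_j$ is a bijection from probability vectors to $\mathcal D(\mathcal A)$, and it carries $\ell_1$ distance to trace-norm distance. The dual hypergroup convolution is defined by $\Xi(q*q')=n\,\Xi(q)\circ\Xi(q')$. For $p:=\Xi^{-1}(X/n)$ and $\pi:=\Xi^{-1}(\omega)$, this gives $T(\Xi(q))=\Xi(q*p)$ and $d_t=2d_{\rm TV}(p^{*t},\pi)$. So $t_{\min}$ and $\kappa_{\rm gen}$ are those of the classical walk $q\mapsto q*p$.

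## V. Arbitrary mixed state ensembles

Consider states $\rho_i=S_iS_i^\dagger$ for $1\le i\le n$, and put $V_i:=S_i^{\otimes t}$. Following [15], define the channel $\Phi_t$ by its action on block matrices over $\mathbb C^n\otimes R$, where $R$ is any reference system:

$$(\Phi_t\otimes\mathrm{id}_R)([Y_{ij}]):=[V_i^\dagger V_j\otimes Y_{ij}].$$

Now $d_t:=\|\Phi_t(\tau-\omega)\|_1$, and $t_{\min}(\epsilon)$ is the least $t$ with $d_t\le\epsilon$. The stabilized coefficients are

$$\eta_t:=\sup_{R,Y}\frac{\|(\Phi_t\otimes\mathrm{id}_R)(Y)\|_1}{\|Y\|_1},\qquad\tilde\kappa_{\rm gen}:=1-\sup_{s\ge1}\frac{1-\eta_s}{s},$$

where $Y$ ranges over nonzero Hermitian matrices with vanishing diagonal blocks. The image $(\Phi_t\otimes\mathrm{id})(Y)$ is again Hermitian with vanishing diagonal blocks, and applying $\Phi_s\otimes\mathrm{id}$ to it gives $(\Phi_{s+t}\otimes\mathrm{id})(Y)$. Hence $\eta_{s+t}\le\eta_s\eta_t$.

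Let $e_t(q)$ be the optimal $t$-copy average error under the prior $q$. The average error is affine in both the prior and the measurement, and both range over compact convex sets. By the minimax theorem, the optimal worst-case error is therefore (cf. [3])

$$w_t:=\min_{\{M_i\}}\max_i\big(1-\operatorname{tr}M_i\rho_i^{\otimes t}\big)=\max_qe_t(q).\tag{11}$$

The worst-case sample complexity $k_{\rm wc}(\epsilon)$ is the least $t$ with $w_t\le\epsilon$.

The next lemma contains the block versions of (8) and Lemma 3. Its first part follows the argument for [15, Theorem 1], with an arbitrary prior.

**Lemma 6.** *Let $q$ be a prior, and put $\tau_q:=[\sqrt{q_iq_j}]$ and $\omega_q:=\operatorname{diag}(q)$.*

1. *We have $e_t(q)\le\|\Phi_t(\tau_q-\omega_q)\|_1$.*
2. *Let $\alpha,\beta$ be states on $\mathbb C^n\otimes R$ with $\alpha_{ii}=\beta_{ii}$ and $\operatorname{tr}\alpha_{ii}=q_i$ for all $i$. If $e_t(q)\le\epsilon\le\frac12$, then*
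$$\tfrac12\|(\Phi_t\otimes\mathrm{id}_R)(\alpha-\beta)\|_1\le2\sqrt{\epsilon(1-\epsilon)}.$$

*Proof.* 1) Put $K:=[\sqrt{q_1}V_1,\dots,\sqrt{q_n}V_n]$ and $\Gamma:=K^\dagger K=\Phi_t(\tau_q)$. Let $P_i$ project onto the $i$-th block. By Section III-A, an isometry takes $K$ to $\sqrt\Gamma$, and thus takes $q_i\rho_i^{\otimes t}=KP_iK^\dagger$ to $\sqrt\Gamma P_i\sqrt\Gamma$. Since $D:=\Phi_t(\omega_q)$ is block diagonal, the measurement $\{P_j\}$ gives

$$e_t(q)\le\sum_{i\ne j}\|P_j\sqrt\Gamma P_i\|_2^2\le\|\sqrt\Gamma-\sqrt D\|_2^2\le\|\Gamma-D\|_1.$$

The last step is the Powers–Størmer inequality [13], which holds for all positive semidefinite $\Gamma$ and $D$.

2) Let $r_i$ and $r'_i$ be the block columns of $\sqrt\alpha$ and $\sqrt\beta$. Since $r_i^\dagger r_i=\alpha_{ii}=\beta_{ii}=(r'_i)^\dagger r'_i$, there are unitaries $W_i$ with $W_ir_i=r'_i$. Take an optimal measurement $\{M_z\}$ for $q$. As in (7), let $A$ and $B$ have block columns

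$$A_i:=\sum_z|z\rangle\otimes\sqrt{M_z}V_i\otimes W_zr_i,\qquad B_i:=\sum_z|z\rangle\otimes\sqrt{M_z}V_i\otimes r'_i.$$

Then $A^\dagger A=(\Phi_t\otimes\mathrm{id}_R)(\alpha)$ and $B^\dagger B=(\Phi_t\otimes\mathrm{id}_R)(\beta)$. The number $\operatorname{tr}((r'_i)^\dagger W_zr_i)$ has modulus at most $q_i$ by Cauchy–Schwarz, and it equals $q_i$ for $z=i$. Therefore

$$\operatorname{Re}\operatorname{tr}B^\dagger A=\sum_{i,z}\operatorname{tr}(M_z\rho_i^{\otimes t})\operatorname{Re}\operatorname{tr}\big((r'_i)^\dagger W_zr_i\big)\ge1-2e_t(q)\ge1-2\epsilon,$$

and (5) gives the claim. $\square$

**Theorem 2** (restated from Section II). *For every uniform ensemble of mixed states and every $\epsilon\in(0,\frac12)$, with the value $\infty$ allowed,*

$$\frac{c_\epsilon}{1-\tilde\kappa_{\rm gen}}\le k_{\rm wc}(\epsilon)\le\frac{C_\epsilon}{1-\tilde\kappa_{\rm gen}},\qquad t_{\min}(4\sqrt\epsilon)\le k_{\min}(\epsilon)\le t_{\min}(\epsilon)\le\frac{C_\epsilon}{1-\tilde\kappa_{\rm gen}}.$$

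*Proof.* For the uniform prior, Lemma 6(1) gives $k_{\min}(\epsilon)\le t_{\min}(\epsilon)$. Lemma 6(2) with $\alpha=\tau$ and $\beta=\omega$ gives $t_{\min}(4\sqrt\epsilon)\le k_{\min}(\epsilon)$.

Each $\tau_q-\omega_q$ has zero diagonal and trace norm at most 2. Hence $d_t\le2\eta_t$, and also $w_t\le2\eta_t$ by Lemma 6(1) and (11). Thus $d_{ms}$ and $w_{ms}$ are at most $2\eta_s^m$. Choosing $m$ as in (10), with $\eta_s$ in place of $\kappa_s$, proves both upper bounds involving $C_\epsilon$.

Finally, suppose $w_t\le\epsilon$. Write any $Y$ in the definition of $\eta_t$ as $\frac12\|Y\|_1(\alpha-\beta)$, as in Section III-B. The states $\alpha,\beta$ have equal diagonal blocks, and the traces $q_i$ of these blocks satisfy $e_t(q)\le w_t\le\epsilon$. Lemma 6(2) now gives $\eta_t\le1-c_\epsilon$. As in (9), we get $1-\tilde\kappa_{\rm gen}\ge c_\epsilon/t$, which proves the lower bound on $k_{\rm wc}$. $\square$

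## VI. Conclusion

We have derived the Zhou–Leditzky estimate from one explicit construction, which turns any measurement with error below $\frac12$ into a strict contraction of the Hadamard channel. For GU ensembles, the group serves only to supply an invariant algebra whose states have uniform diagonal. Without symmetry, the diagonal of the input can be any prior, which explains why the stabilized coefficient describes worst-case discrimination.

As $\epsilon\to0$, Example 4 and Theorem 1 leave a factor of two in the best upper constant for $k_{\min}$. We have not tried to close this gap.

## References

[1] H. Barnum and E. Knill. "Reversing quantum dynamics with near-optimal quantum and classical fidelity". *J. Math. Phys.* 43 (2002).

[2] P. J. Coles. "Unification of different views of decoherence and discord". *Phys. Rev. A* 85 (2012). arXiv:1110.1664.

[3] G. M. D'Ariano, M. F. Sacchi, and J. Kahn. "Minimax quantum-state discrimination". *Phys. Rev. A* 72 (2005).

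[4] Y. C. Eldar, A. Megretski, and G. C. Verghese. "Optimal detection of symmetric mixed quantum states". *IEEE Trans. Inf. Theory* 50 (2004).

[5] B.-G. Englert. "Fringe visibility and which-way information: An inequality". *Phys. Rev. Lett.* 77 (1996).

[6] C. A. Fuchs and J. van de Graaf. "Cryptographic distinguishability measures for quantum-mechanical states". *IEEE Trans. Inf. Theory* 45 (1999).

[7] A. W. Harrow and A. Winter. "How many copies are needed for state discrimination?" *IEEE Trans. Inf. Theory* 58 (2012).

[8] P. Hausladen and W. K. Wootters. "A 'pretty good' measurement for distinguishing quantum states". *J. Mod. Opt.* 41 (1994).

[9] C. W. Helstrom. *Quantum Detection and Estimation Theory*. Academic Press, 1976.

[10] F. Hiai and M. B. Ruskai. "Contraction coefficients for noisy quantum channels". *J. Math. Phys.* 57 (2016).

[11] P. Høyer, T. Lee, and R. Špalek. "Negative weights make adversaries stronger". *Proc. 39th ACM STOC* (2007). arXiv:quant-ph/0611054.

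[12] T. Lee and J. Roland. "A strong direct product theorem for quantum query complexity". arXiv:1104.4468.

[13] R. T. Powers and E. Størmer. "Free states of the canonical anticommutation relations". *Commun. Math. Phys.* 16 (1970).

[14] G. Wolfer. "Mixing time estimation in ergodic Markov chains from a single trajectory with contraction methods". *Proc. Algorithmic Learning Theory* (2020).

[15] J. Zhou and F. Leditzky. "A mixing time method for estimating the sample complexity of quantum state discrimination". arXiv:2609.40182 (2026).
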